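\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[thm]{Remark}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\Large\bf Second-order adjoint equations in fermion fields:\\ The sharp degree threshold for left multiplier data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
Wang and Wang treated the second-order adjoint equation of quantum stochastic control in fermion fields by relaxed transposition. We show that the relaxation cannot be removed. Whatever the data are, once left multiplication by a generic bounded cubic observable is added to the terminal value, there is no solution whose correction term is a square integrable process of bounded operators on $L^2(\Cl)$. We then consider data that are left multipliers of chaos degree at most $d$, with the diffusion coefficient composed with the grading. For $d\le2$ such a solution always exists. For $d\ge3$ the correction term is multiplication by an element $q(t)$ with $\|q(t)\|_r=o(r^{\lfloor(d-1)/2\rfloor/2})$ as $r\to\infty$. This rate is optimal at almost every time, already for projections as terminal values. The first component of the solution is norm continuous for every finite $d$, but need not be so for general multiplier data.

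\section{Introduction}

This paper concerns the second-order adjoint equation in the work of Wang and Wang \cite{WW1,WW2} on the Pontryagin-type maximum principle in fermion fields. It is a backward quantum stochastic differential equation (BQSDE, for short) with operator-valued unknowns $(P,Q)$. As is pointed out in \cite{WW2}, its stochastic integral is undefined in the algebra of bounded operators even for multiplier coefficients. For this reason $Q(\cdot)$ is replaced there by operators acting on whole test processes. We ask when a bounded operator $Q(t)$ can be recovered, and how singular $Q(t)$ is when it cannot.

The relaxed transposition method is due to L\"u and Zhang \cite{LZ1,LZ2}, who developed it for classical stochastic evolution equations. The It\^o--Clifford integral was constructed by Barnett, Streater and Wilde \cite{BSW} and extended to $L^p$ by Pisier and Xu \cite{PX}. A Clark--Ocone formula for it can be found in \cite{Wat}. On boson Fock space, Parthasarathy and Sinha \cite{PS} represented regular martingales by means of bounded integrands, and Journ\'e and Meyer \cite{JM} constructed, by second quantization, a bounded martingale with no integral representation. These are the closest precedents for our question. We locate the obstruction among polynomials in the fermion field itself and measure it in each degree.

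We first fix the quantum probability space. Let $\Psi(e)$, for real $e\in L^2(\mathbb R^+)$, be the self-adjoint fermion fields, so that
\[
\Psi(e)\Psi(e')+\Psi(e')\Psi(e)=2\langle e,e'\rangle I .
\]
They generate a von Neumann algebra $\Cl$, on which the vacuum state $m$ is a faithful normal trace. We write $L^r(\Cl)$ for the associated $L^r$-space, $L^\infty(\Cl)=\Cl$, and $\langle x,y\rangle=m(x^*y)$. The fields supported in $[0,t]$ generate $\Cl_t$, with conditional expectation $E_t$. The fermion Brownian motion is $W(t)=\Psi(\chi_{[0,t]})$. The grading automorphism $\Upsilon$ sends $\Psi(e)$ to $-\Psi(e)$, and we put $\wt x=\Upsilon x$.

Fix a real orthonormal basis $\{e_j\}_{j\ge1}$ of $L^2(\mathbb R^+)$ and put $\gamma_j=\Psi(e_j)$. The ordered products $\gamma_S=\prod_{j\in S}\gamma_j$, with $S$ finite, form an orthonormal basis of $L^2(\Cl)$. The $k$-th chaos $\Lambda_k$ is the closed span of those with $|S|=k$, and it does not depend on the basis. Elements of $\Lambda_{\le d}=\bigoplus_{k\le d}\Lambda_k$ are said to have \emph{degree at most $d$}.

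The second-order adjoint equation of \cite{WW2} is
\begin{equation}\label{BQ}
\left\{\begin{aligned}
dP&=-\{D^*P+PD+F^*PF+F^*Q\Upsilon+Q\Upsilon F-\mathbb H\}dt+Q\,dW(t),\quad\text{in }[0,T),\\
P(T)&=P_T,
\end{aligned}\right.
\end{equation}
where $P_T$ is a bounded operator on $L^2(\Cl_T)$, $D,F\in L^2_{\mathbb A}([0,T];\LL)$ and $\mathbb H\in L^1_{\mathbb A}([0,T];\LL)$. It is tested against the solutions to
\begin{equation}\label{FQ}
dx_i=\{Dx_i+u_i\}dt+\{Fx_i+v_i\}dW(t)\quad\text{in }(t_0,T],\qquad x_i(t_0)=\xi_i,\qquad i=1,2 .
\end{equation}

\begin{defn}\label{def}
Let $P(\cdot)$ be a uniformly bounded adapted operator process and let $Q\in L^2_{\mathbb A}([0,T];\LL)$. We call $(P,Q)$ a \emph{transposition solution} to \eqref{BQ} if
\begin{equation}\label{dual}
\begin{aligned}
&\langle x_1(T),P_Tx_2(T)\rangle-\int_{t_0}^T\langle x_1,\mathbb Hx_2\rangle dt-\langle\xi_1,P(t_0)\xi_2\rangle\\
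&\quad=\int_{t_0}^T\big\{\langle x_1,Pu_2\rangle+\langle u_1,Px_2\rangle+\langle v_1,PFx_2\rangle+\langle Fx_1+v_1,Pv_2\rangle\big\}dt\\
&\qquad+\int_{t_0}^T\big\{\langle v_1,Q\Upsilon x_2\rangle+\langle x_1,Q\Upsilon v_2\rangle\big\}dt
\end{aligned}
\end{equation}
for all $t_0\in[0,T]$, $\xi_i\in L^2(\Cl_{t_0})$ and $u_i,v_i\in L^2_{\mathbb A}([0,T];L^2(\Cl))$.
\end{defn}

This is \cite[Definition 3.1]{WW2} with bounded operators in place of Hilbert--Schmidt ones, and with no continuity imposed. In a \emph{relaxed} transposition solution, the last integrand is replaced by
\[
\langle v_1,Q^{(t_0)}(\xi_2,u_2,v_2)\rangle+\langle\widehat Q^{(t_0)}(\xi_1,u_1,v_1),v_2\rangle,
\]
where $Q^{(t_0)},\widehat Q^{(t_0)}$ are bounded linear maps into $L^2_{\mathbb A}([t_0,T];L^2(\Cl))$ with $Q^{(t_0)}(0,0,\cdot)^*=\widehat Q^{(t_0)}(0,0,\cdot)$. The main theorem of \cite{WW2} asserts that a unique relaxed solution exists, with $P$ continuous. Our first result shows that the word ``relaxed'' cannot be deleted, for any choice of the coefficients. Write $L_ax=ax$. Let $\mathcal O_3$ be the real Banach space of self-adjoint elements of $\Cl_T\cap\Lambda_3$, with the operator norm.

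\begin{thm}\label{generic}
Let $D,F,\mathbb H,P_T$ be arbitrary data as above. The set of $a\in\mathcal O_3$ for which \eqref{BQ} with terminal value $P_T+L_a$ has a transposition solution is meagre in $\mathcal O_3$.
\end{thm}

To explain the degree three, we consider \emph{multiplier data}
\begin{equation}\label{mult}
P_T=L_a,\qquad\mathbb H=L_h,\qquad D=L_b,\qquad F=\Upsilon L_g,
\end{equation}
where $a\in\Cl_T$, $h\in L^1_{\mathbb A}([0,T];\Cl)$ and $b,g\in L^2_{\mathbb A}([0,T];\Cl)$. They correspond to the linearized dynamics $dx=bx\,dt+dW(t)\,gx$ and to costs of the form $m(x^*ax)$. Substituting $P=L_p$ and $Q=L_q$ in \eqref{BQ} gives the $L^2(\Cl)$-valued equation
\begin{equation}\label{bq}
dp=-\{b^*p+pb+g^*\wt pg+g^*\wt q+qg-h\}dt+q\,dW(t),\qquad p(T)=a .
\end{equation}
It has a unique solution $(p,q)$. By Proposition \ref{ident} below, a relaxed solution acts through $p$ and $q$, and a transposition solution exists exactly when $\int_0^T\|q(t)\|_\infty^2dt<\infty$.

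\begin{thm}\label{upper}
Assume \eqref{mult}, where $a,h(t),b(t),g(t)$ have degree at most $d\ge1$. Put $\nu=\lfloor(d-1)/2\rfloor$.
\begin{enumerate}
\item[\rm(1)] The map $p:[0,T]\to\Cl$ is continuous in the operator norm.
\item[\rm(2)] There is $\kappa\in L^2(0,T)$, with norm bounded in terms of $d$, $T$ and the norms of the data, such that for a.e.\ $t$,
\[
\|q(t)\|_r\le\kappa(t)\,r^{\nu/2},\qquad2\le r<\infty .
\]
If $d\ge3$, then $\|q(t)\|_r=o(r^{\nu/2})$ as $r\to\infty$, for a.e.\ $t$.
\item[\rm(3)] If $d\le2$, then $(L_p,L_q)$ is a transposition solution to \eqref{BQ}.
\end{enumerate}
\end{thm}

The next theorem shows that these conclusions are sharp for the simplest equation.

\begin{thm}\label{lower}
Let $D=F=\mathbb H=0$ and $P_T=L_a$.
\begin{enumerate}
\item[\rm(1)] Let $d\ge3$ and $\nu=\lfloor(d-1)/2\rfloor$, and let $\omega(r)>0$ tend to $0$ as $r\to\infty$. There is a projection $a\in\Cl_T$ of degree at most $d$ such that
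\[
\lim_{r\to\infty}\frac{\|q(t)\|_r}{\omega(r)\,r^{\nu/2}}=\infty\qquad\text{for a.e.\ }t\in[0,T].
\]
In particular, for some projection of degree three, $q(t)$ is unbounded for a.e.\ $t$.
\item[\rm(2)] For every probability measure $\mu$ on $\mathbb R$ with second moment $1$, there is a projection $a\in\Cl_T$ such that $2\sqrt T\,q(t)$ is self-adjoint with distribution $\mu$ for a.e.\ $t$.
\item[\rm(3)] There is a projection $a\in\Cl_T$ such that every relaxed transposition solution satisfies $\|P(t)-P(s)\|_{\LL}\ge\frac12$ whenever $T/2\le s<t\le T$.
\end{enumerate}
\end{thm}

Thus, with no bound on the degree, $q(t)$ has no integrability beyond $L^2(\Cl)$, and the continuity in \cite[Theorem 1.1]{WW2} cannot be understood in the operator norm. Our nonexistence results refer to the $L^2$ test processes used in \cite{WW2}. For multiplier data and $L^4$ test processes, \eqref{dual} does hold with the possibly unbounded $Q=L_q$.

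For $b=g=h=0$, the Clark--Ocone formula and the hypercontractivity theorem of Carlen and Lieb \cite{CL} give the growth $r^{(d-1)/2}$, whose exponent is at least twice the optimal one. For general $b,g$, the equation does not preserve $\Lambda_{\le d}$, so chaos estimates cannot be applied to $q$ directly. Instead we prove a stability estimate in $L^r$ whose constant does not depend on $r$, and apply it to reflections of the noise. The idea of bounding the integrand by Malliavin derivatives of the data comes from classical backward equations \cite{EPQ,CN}. No theorem of \cite{WW1,WW2} is used in the proofs.

Section \ref{Pre} collects the auxiliary results. Theorem \ref{upper} is proved in Section \ref{S31}, and Theorems \ref{generic} and \ref{lower} are proved in Section \ref{S32}.

\medskip
\textbf{\emph{Notations.}}
\begin{itemize}
\item For $2\le r\le\infty$, $L^s_{\mathbb A}([0,T];L^r(\Cl))$ consists of the measurable maps $f:[0,T]\to L^2(\Cl)$ with $f(t)\in L^r(\Cl_t)$ and $\|f\|_{s,r}:=(\int\|f(t)\|_r^sdt)^{1/s}<\infty$. Bounded simple adapted processes are dense in it when $r,s<\infty$.
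\item $\LL$ is the algebra of bounded operators on $L^2(\Cl)$. An adapted operator process is a map $A:[0,T]\to\LL$ such that $A(\cdot)x$ is measurable for each $x$ and $A(t)$ preserves $L^2(\Cl_t)$. It belongs to $L^s_{\mathbb A}([0,T];\LL)$ if $\|A(\cdot)\|_{\LL}\in L^s(0,T)$.
\item For $\ba=(a,h,b,g)$ we put $|\ba|_r=\|a\|_r+\|h\|_{1,r}+\|b\|_{2,r}+\|g\|_{2,r}$.
\item For an interval $I$, $\psi_I=|I|^{-1/2}\Psi(\chi_I)$. A \emph{symmetry} is a self-adjoint unitary.
\item $\CC$ denotes constants depending only on $T$, $d$ and a bound for the norms of the data. They never depend on $r$.
\end{itemize}

\section{Preliminaries}\label{Pre}

We begin with the basic estimates. Ricard and Xu \cite[Corollary 3]{RX} proved that noncommutative martingale differences $d_k$ satisfy
\begin{equation}\label{RX}
\Big\|\sum_kd_k\Big\|_r^2\le(r-1)\sum_k\|d_k\|_r^2,\qquad2\le r<\infty .
\end{equation}
Hence $\|\int v\,dW\|_r\le\sqrt{r-1}\,\|v\|_{2,r}$. By Picard iteration and the Gronwall inequality, \eqref{FQ} has a unique solution, and
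\begin{equation}\label{fwd}
\sup_t\|x_i(t)\|_\rho\le\CC\big(\|\xi_i\|_\rho+\|u_i\|_{1,\rho}+\|v_i\|_{2,\rho}\big).
\end{equation}
This holds with $\rho=2$ for arbitrary $D,F$, and uniformly in $\rho\in[2,4]$ for multiplier data.

Every $y\in L^2(\Cl_T)$ equals $m(y)+\int_0^Tz\,dW$ for a unique $z\in L^2_{\mathbb A}([0,T];L^2(\Cl))$ \cite[Theorem 4.1]{BSW}. The drift of \eqref{bq} is a Lipschitz map of $(p,q)$, from the norm $\sup_t\|p(t)\|_2+\|q\|_{2,2}$ to the norm $\|\cdot\|_{1,2}$. Its Lipschitz constant is at most $2\|b\|_{1,\infty}+\|g\|_{2,\infty}^2+2\|g\|_{2,\infty}$, which is small on short intervals. The contraction principle therefore gives, on every $[t_0,T]$, a unique adapted solution to \eqref{bq} with $p$ continuous in $L^2(\Cl)$ and $\|q\|_{2,2}<\infty$.

\begin{lem}\label{ito}
For $j=0,1,2$ let $dy_j=\alpha_jdt+\beta_jdW(t)$ be adapted, with $\|y_j(t_0)\|_{r_j}$, $\|\alpha_j\|_{1,r_j}$ and $\|\beta_j\|_{2,r_j}$ finite, where $r_0=2$ and $r_1=r_2=4$. Then $m(y_1^*y_0y_2)$ is absolutely continuous, with derivative
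\[
m\big(\alpha_1^*y_0y_2+y_1^*\alpha_0y_2+y_1^*y_0\alpha_2+\beta_1^*y_0\beta_2+\beta_1^*\beta_0\wt y_2+y_1^*\beta_0\wt\beta_2\big).
\]
\end{lem}

\begin{proof}
By \eqref{RX} and the H\"older inequality, both sides of the integrated formula are continuous in the given norms. We may therefore take bounded initial values and bounded simple $\alpha_j,\beta_j$. On an interval where these are constant,
\[
y_j(t)=y_j(s)+(t-s)\alpha_j+\beta_j\Delta,\qquad\Delta=W(t)-W(s).
\]
Here $\Delta^2=t-s$, and $\Delta z=\wt z\Delta$ and $m(z\Delta)=0$ for $z\in\Cl_s$. Thus $m(y_1^*y_0y_2)(t)$ is a polynomial in $t-s$, and its linear coefficient is the stated expression at $s$.
\end{proof}

For real $e\in L^2(\mathbb R^+)$, define
\[
\partial_ex=\tfrac12\big(x\Psi(e)-\Psi(e)\wt x\big).
\]
If $\|e\|=1$, then $\sigma_e(x)=\Psi(e)\wt x\Psi(e)$ is a trace preserving $*$-automorphism commuting with $\Upsilon$. It changes the sign of $\Psi(e)$ and fixes $\Psi(e')$ for $e'\perp e$. Moreover,
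\begin{equation}\label{refl}
x-\sigma_e(x)=2(\partial_ex)\Psi(e).
\end{equation}
We have $\partial_{e_j}\gamma_S=\gamma_S\gamma_j=\pm\gamma_{S\setminus\{j\}}$ if $j\in S$, and $\partial_{e_j}\gamma_S=0$ otherwise. So for $x\in\Lambda_{\le d}$, the Malliavin derivative $\nabla_sx=\sum_je_j(s)\partial_{e_j}x$ belongs to $L^2(\mathbb R^+;\Lambda_{\le d-1})$, and
\begin{equation}\label{grad}
\partial_ex=\int e(s)\nabla_sx\,ds,\qquad\int\|\nabla_sx\|_2^2ds\le d\,\|x\|_2^2 .
\end{equation}

The next lemma is an $L^r$ counterpart of known number operator bounds. The use of an anticommutator in odd degree goes back to Bell \cite{Bell}; see \cite{Chr,Vis} for recent estimates of this kind.

\begin{lem}\label{moment}
There are constants $c_k$ such that $\|x\|_r\le c_k\,r^{\lfloor k/2\rfloor/2}\|x\|_2$ for $x\in\Lambda_{\le k}$ and $2\le r<\infty$. If $k\ge2$, then $\|x\|_r=o(r^{\lfloor k/2\rfloor/2})$ for each such $x$.
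\end{lem}

\begin{proof}
Let $A_k$ be the supremum of $\|x\|_r^2/\|x\|_2^2$ over finite sums $x=\sum_{|S|=k}\alpha_S\gamma_S$. Clearly $A_0=1$. Grouping the terms by $\max S$ gives martingale differences $y_j\gamma_j$ with $y_j\in\Lambda_{k-1}$. By \eqref{RX},
\begin{equation}\label{even}
A_k\le(r-1)A_{k-1}.
\end{equation}

Let $k$ be odd, and put $x_R=\sum_{S\supseteq R}\alpha_S\gamma_S$. If $S\cap S'=\emptyset$, then $\gamma_S^*\gamma_{S'}+\gamma_{S'}\gamma_S^*=0$. Otherwise $\sum_{\emptyset\ne R\subseteq S\cap S'}(-1)^{|R|+1}=1$. Therefore
\[
x^*x+xx^*=\sum_{R\ne\emptyset}(-1)^{|R|+1}(x_R^*x_R+x_Rx_R^*).
\]
Now $\gamma_R^*x_R\in\Lambda_{k-|R|}$, and $\sum_{|R|=l}\|x_R\|_2^2=\binom kl\|x\|_2^2$. Since $\|x\|_r^2\le\|x^*x+xx^*\|_{r/2}$, we obtain
\begin{equation}\label{odd}
A_k\le2\sum_{l=1}^k\binom klA_{k-l}.
\end{equation}
Using \eqref{even} for even $k$ and \eqref{odd} for odd $k$, we find by induction that $A_k/r^{\lfloor k/2\rfloor}$ is bounded in terms of $k$. Density and summation over the degrees give the first assertion. The second follows by approximating $x$ in $L^2(\Cl)$ by finite sums, which are bounded operators.
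\end{proof}

Let $\mathfrak A$ be the norm closure of the polynomials in the $\gamma_j$. In degree two, the following lemma reflects the trace class criterion for bounded quadratic operators (see \cite{Otte}). We use a gliding hump argument.

\begin{lem}\label{cstar}
For every $d$, $\Cl\cap\Lambda_{\le d}\subseteq\mathfrak A$.
\end{lem}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. We may assume that $x\in\Cl\cap\Lambda_{\le d}$ is self-adjoint, that $m(x)=0$, and that $\wt x=\pm x$. Let $E^J$ be the conditional expectation that retains the $\gamma_S$ with $S\subseteq J$. Put $y_N=E^{[1,N]}x$ and $x_N=E^{(N,\infty)}x$. Since $x_{j-1}-x_j=(\partial_{e_j}x_{j-1})\gamma_j$, the induction hypothesis gives $x-x_N\in\mathfrak A$. It remains to prove $\|x_N\|_\infty\to0$.

Let $\lambda(\cdot)$ denote the maximum of the spectrum. Conditional expectations do not increase it, so $\lambda(x_M)$ decreases to some $\lambda_\infty\ge0$. For $w\in\mathfrak A$ we have $E^{[1,N]\cup(M,\infty)}w\to E^{[1,N]}w$ in norm as $M\to\infty$, because this holds for polynomials. Taking $w=x-x_N$, we get
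\[
\big\|E^{[1,N]\cup(M,\infty)}x-(y_N+x_M)\big\|_\infty\to0,
\qquad\text{hence}\qquad\limsup_{M\to\infty}\lambda(y_N+x_M)\le\lambda(x).
\]

For $M>N$, the trace factorizes over the algebras generated by $y_N$ and by $x_M$. If $x$ is even, these two elements commute and are independent, so $\lambda(y_N+x_M)=\lambda(y_N)+\lambda(x_M)$. If $x$ is odd, then $y_N$, $x_M$ and their sum have symmetric spectra, and $(y_N+x_M)^2=y_N^2+x_M^2$ is a sum of commuting independent elements. In this case $\lambda(y_N+x_M)^2=\lambda(y_N)^2+\lambda(x_M)^2$. All these maxima are nonnegative, so in both cases
\[
\lambda(y_N)^2+\lambda_\infty^2\le\lambda(x)^2 .
\]
Since $y_N\to x$ in $L^2(\Cl)$, we have $\liminf_N\lambda(y_N)\ge\lambda(x)$. Thus $\lambda_\infty=0$. The same argument for $-x$ completes the proof.
\end{proof}

\section{The Regularity of the Solution to BQSDEs}

We first establish the upper bounds for multiplier data, and then construct the examples.

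\subsection{The transposition solution for multiplier data}\label{S31}

Throughout this subsection we assume \eqref{mult}. Let $X(\cdot,t_0)$ solve \eqref{FQ} with initial value $1$ and $u_i=v_i=0$. Since $dW(t)\,\xi=\wt\xi\,dW(t)$ for $\xi\in\Cl_{t_0}$ and $t\ge t_0$, the solution with initial value $\xi$ is $X(\cdot,t_0)\xi$.

\begin{prop}\label{ident}
Let $(p,q)$ solve \eqref{bq}.
\begin{enumerate}
\item[\rm(1)] The identity \eqref{dual} holds with $P=L_p$ and $Q=L_q$ whenever $\xi_i\in L^4(\Cl_{t_0})$ and $u_i,v_i\in L^2_{\mathbb A}([0,T];L^4(\Cl))$. Further, $\sup_t\|p(t)\|_\infty\le\CC$.
\item[\rm(2)] Every relaxed transposition solution satisfies, for $\xi\in\Cl_{t_0}$ and a.e.\ $t>t_0$,
\[
P(t_0)\xi=p(t_0)\xi,\qquad Q^{(t_0)}(\xi,0,0)(t)=q(t)\,\Upsilon(X(t,t_0)\xi).
\]
\item[\rm(3)] A transposition solution exists if and only if $\|q\|_{2,\infty}<\infty$. In that case $(L_p,L_q)$ is one, and any other agrees with it on $L^2(\Cl_t)$ for a.e.\ $t$.
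\end{enumerate}
\end{prop}

\begin{proof}
(1) Apply Lemma \ref{ito} to $m(x_1^*px_2)$, with $\beta_0=q$ and $\beta_i=\Upsilon(gx_i)+v_i$. Apart from the drift of $p$, the terms that contain none of $u_i,v_i$ add up to
\[
m\big(x_1^*\{b^*p+pb+g^*\wt pg+g^*\wt q+qg\}x_2\big).
\]
Together with that drift they leave $m(x_1^*hx_2)$. The other terms are the integrands on the right of \eqref{dual}. Taking $u_i=v_i=0$ and using \eqref{fwd}, we get $|\langle\xi_1,p(t_0)\xi_2\rangle|\le\CC\|\xi_1\|_2\|\xi_2\|_2$. Hence $\|p(t_0)\|_\infty\le\CC$.

(2) Compare (1) with the relaxed identity. The choice $u_i=v_i=0$ identifies $P(t_0)$. Next take $\xi_1=0$, $\xi_2=\xi$ and $u_1=u_2=v_2=0$. The adapted process $Q^{(t_0)}(\xi,0,0)-q\wt x_2$ then annihilates every bounded simple adapted $v_1$, so it vanishes.

(3) If $\|q\|_{2,\infty}<\infty$, the identity in (1) extends to all test data by density. Conversely, let $(P,Q)$ be a transposition solution. The argument for (2) identifies $P$ and gives
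\[
Q(t)\Upsilon(X(t,t_0)\xi)=q(t)\Upsilon(X(t,t_0)\xi)\qquad\text{for a.e.\ }t>t_0 .
\]
Outside one null set of $t$, this holds for all rational $s\le t_0<t$ and all $\xi$ in a fixed countable $L^2$-dense subset of $\Cl_s$. As $t_0\uparrow t$, we have $X(t,t_0)\to1$ in $L^2(\Cl)$, so $Q(t)\wt\xi=q(t)\wt\xi$. These $\wt\xi$ are dense in $L^2(\Cl_t)$, and both sides are continuous from $L^2$ to $L^1$. Hence $Q(t)=L_{q(t)}$ on $L^2(\Cl_t)$, and $\|q(t)\|_\infty\le\|Q(t)\|_{\LL}$.
\end{proof}

The essential point in the next lemma is that $\CC$ does not depend on $r$.

\begin{lem}\label{stab}
Let $4\le r\le\infty$. Let $p,p'$ correspond to multiplier data $\ba,\ba'$ on $[t_0,T]$, and take all time integrals over this interval. Then
\begin{equation}\label{stab1}
\|p(t_0)-p'(t_0)\|_r\le\CC\,|\ba-\ba'|_r,
\end{equation}
where $\CC$ depends only on $T$ and a bound for $|\ba|_\infty$ and $|\ba'|_\infty$. For every real unit vector $e$ supported in $[0,t_0]$,
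\begin{equation}\label{stab2}
\|\partial_ep(t_0)\|_r\le\CC\,|\partial_e\ba|_r .
\end{equation}
\end{lem}

\begin{proof}
Define $\rho\in[2,4]$ by $\frac1r+\frac1\rho=\frac12$. Suppose that $Y,Z\in L^4(\Cl)$ satisfy $\|Y\xi\|_2\le A\|\xi\|_2$ and $\|Z\xi\|_2\le B\|\xi\|_\rho$ for all $\xi\in\Cl_{t_0}$. We claim that
\begin{equation}\label{YZ}
\|E_{t_0}(Z^*Y)\|_r=\|E_{t_0}(Y^*Z)\|_r\le AB .
\end{equation}
Indeed, the conjugate exponent $r'$ satisfies $\frac1{r'}=\frac1\rho+\frac12$. By polar decomposition, any $y\in\Cl_{t_0}$ with $\|y\|_{r'}\le1$ factors as $y=\xi\eta^*$ in $\Cl_{t_0}$, with $\|\xi\|_\rho\le1$ and $\|\eta\|_2\le1$. Then $|m(Y^*Zy)|=|\langle Y\eta,Z\xi\rangle|\le AB$, and \eqref{YZ} follows by duality.

Write $X=X(\cdot,t_0)$, and let $X'$ correspond to $\ba'$. For $\xi\in\Cl_{t_0}$, the process $(X-X')\xi$ solves \eqref{FQ} with initial value $0$ and
\[
u=(b-b')X'\xi,\qquad v=\Upsilon((g-g')X'\xi).
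\]
By \eqref{fwd}, first with exponent $\rho$ and then with exponent $2$,
\begin{equation}\label{XX}
\|X'(t)\xi\|_\rho\le\CC\|\xi\|_\rho,\qquad\|(X(t)-X'(t))\xi\|_2\le\CC|\ba-\ba'|_r\|\xi\|_\rho .
\end{equation}
Proposition \ref{ident}(1) with $u_i=v_i=0$ gives
\[
p(t_0)=E_{t_0}\Big(X(T)^*aX(T)-\int_{t_0}^TX(t)^*h(t)X(t)dt\Big).
\]
At time $T$ we have
\[
X^*aX-X'^*a'X'=X^*\{a(X-X')\}+X^*\{(a-a')X'\}+\{a'^*(X-X')\}^*X' .
\]
Apply \eqref{YZ} to each term, with $Z$ the expression in braces and $Y=X$ or $X'$. By \eqref{fwd} and \eqref{XX}, the resulting bound is
\[
\CC\big\{\|a-a'\|_r+(\|a\|_\infty+\|a'\|_\infty)|\ba-\ba'|_r\big\}.
\]
The same estimate holds at time $t$ with $h(t),h'(t)$ in place of $a,a'$. Integrating it, we obtain \eqref{stab1}.

For $t\ge t_0$, the automorphism $\sigma_e$ preserves $\Cl_t$ and fixes $W(t)-W(t_0)$. So $(\sigma_ep,\sigma_eq)$ solves \eqref{bq} on $[t_0,T]$ with data $\ba'=\sigma_e\ba$. Now \eqref{stab2} follows from \eqref{stab1} and \eqref{refl}.
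\end{proof}

\begin{proof}[\textbf{The proof of Theorem \ref{upper}}]
The argument has three steps.

\textbf{Step 1.} We bound $q$ by the derivatives of the data. Choose versions of $\nabla_sh(t)$, $\nabla_sb(t)$ and $\nabla_sg(t)$ that are jointly measurable in $(s,t)$, and put $\kappa_r(s)=|\nabla_s\ba|_r$. By \eqref{grad}, the Minkowski inequality and Lemma \ref{moment},
\begin{equation}\label{kappa}
\|\kappa_2\|_{L^2(0,T)}\le\sqrt d\,|\ba|_\infty,\qquad\kappa_r(s)\le c_{d-1}r^{\nu/2}\kappa_2(s).
\end{equation}
We claim that for a.e.\ $s$ and all integers $r\ge4$,
\begin{equation}\label{qk}
\|q(s)\|_r\le\CC\kappa_r(s).
\end{equation}

Let $I=(s,s+\delta]\subseteq[0,T]$ and $e=\delta^{-1/2}\chi_I$, so that $\Psi(e)=\psi_I$. Put
\[
q_\delta(s)=\delta^{-1/2}E_s\big(p(s+\delta)\psi_I\big).
\]
The automorphism $\sigma_e$ fixes $\Cl_s$ pointwise, so $E_s\sigma_e=E_s$. Since $\sigma_e(y\psi_I)=-\psi_I\wt y$, it follows that $E_s(y\psi_I)=E_s\partial_ey$ for all $y\in L^2(\Cl)$. By \eqref{stab2}, \eqref{grad} and the Minkowski inequality,
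\begin{equation}\label{qdelta}
\|q_\delta(s)\|_r\le\CC\delta^{-1/2}|\partial_e\ba|_r\le\frac{\CC}{\delta}\int_I\kappa_r(\tau)d\tau .
\end{equation}

On the other hand, write \eqref{bq} as $dp=\phi\,dt+q\,dW$, where $\|\phi\|_{1,2}<\infty$. We have
\[
E_s(p(s)\psi_I)=0,\qquad E_s\Big(\Big(\int_Iq\,dW\Big)\psi_I\Big)=\delta^{-1/2}\int_IE_sq(\tau)d\tau .
\]
The second identity is checked directly for simple integrands and extends by continuity. Hence
\[
\Big\|q_\delta(s)-\frac1\delta\int_IE_sq(\tau)d\tau\Big\|_2\le\delta^{-1/2}\int_I\|\phi(\tau)\|_2d\tau .
\]
At common Lebesgue points of $q$ and $\|\phi\|_2$, we conclude that $q_\delta(s)\to q(s)$ in $L^2(\Cl)$ as $\delta\to0$. The norm $\|\cdot\|_r$ is lower semicontinuous on $L^2(\Cl)$. So \eqref{qdelta} gives \eqref{qk} if $s$ is also a Lebesgue point of $\kappa_r$ for every integer $r\ge4$.

\textbf{Step 2.} We prove (2) and (3). For each real $r\ge2$ there is an integer in $[r,2r]$ that is at least $4$. Thus \eqref{kappa} and \eqref{qk} give the bound in (2), with $\kappa=\CC\kappa_2$.

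Let $d\ge3$ and $\kappa_2(s)<\infty$. By Lemma \ref{moment} and dominated convergence in the time integrals defining $\kappa_r(s)$, we have $r^{-\nu/2}\kappa_r(s)\to0$. This completes (2).

If $d\le2$, then $\nu=0$, and letting $r\to\infty$ gives $\|q(s)\|_\infty\le\kappa(s)$. Now (3) follows from Proposition \ref{ident}(3).

\textbf{Step 3.} We prove (1). Put $a_n=E_TE^{[1,n]}a$ and $h_n(t)=E_tE^{[1,n]}h(t)$, and define $b_n,g_n$ in the same way. Then $|\ba_n|_\infty\le|\ba|_\infty$. By Lemma \ref{cstar} and dominated convergence, $|\ba_n-\ba|_\infty\to0$. By \eqref{stab1}, the corresponding $p_n$ converge to $p$ in the operator norm, uniformly on $[0,T]$. It is therefore enough to treat $p_n$.

Let $e$ be a real unit vector supported in $[0,t]$ and orthogonal to $e_1,\dots,e_n$. Then $\partial_eE^{[1,n]}=0$, and $\partial_e$ commutes with $E_\tau$ for $\tau\ge t$. So $\partial_e\ba_n=0$ on $[t,T]$, and \eqref{stab2} gives $\partial_ep_n(t)=0$. Since this holds for all such $e$, the element $p_n(t)$ lies in the algebra generated by $\Psi(\chi_{[0,t]}e_j)$, $j\le n$. Thus $p_n(t)-p_n(s)$ is a linear combination of at most $4^n$ orthonormal unitaries, and
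\[
\|p_n(t)-p_n(s)\|_\infty\le2^n\|p_n(t)-p_n(s)\|_2 .
\]
Since $p_n$ is continuous in $L^2(\Cl)$, the proof is complete.
\end{proof}

\begin{rem}
Theorem \ref{upper}(3) also holds for $Dx=bx+xc$, where $c=-c^*\in L^2_{\mathbb A}([0,T];\Cl)$ is arbitrary. Indeed, replacing $u_i$ by $u_i+x_ic$ in \eqref{dual} adds $m(x_1^*px_2c)+m(c^*x_1^*px_2)=0$ to the integrand. This covers the Heisenberg drift $Dx=\mathrm i[H,x]$ for a bounded quadratic Hamiltonian $H$.
\end{rem}

\subsection{The failure of the transposition solution}\label{S32}

The constructions in this subsection use the following fact. If $U_k$ are pairwise anticommuting symmetries and $(\alpha_k)\in\ell^2$ is real, then
\begin{equation}\label{sym}
\sum_k\alpha_kU_k\ \text{ converges in norm, and }\ \Big(\sum_k\alpha_kU_k\Big)^2=\sum_k\alpha_k^2 .
\end{equation}
We arrange that the terms of the terminal value anticommute, while the terms of its integrand commute and are independent.

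Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and put $\varepsilon_S=\prod_{k\in S}\varepsilon_k$.

\begin{lem}\label{constr}
Let $f=\sum_S\alpha_S\varepsilon_S$ be real with $\|f\|_2=1$. There is an odd symmetry $\theta=\int_0^Tz\,dW$ such that $\sqrt T\,z(t)$ is self-adjoint and has the distribution of $f$ for a.e.\ $t$. If $\alpha_S=0$ for $|S|\ne\nu$, then $\theta\in\Lambda_{2\nu+1}$.
\end{lem}

\begin{proof}
For $n\ge1$, let $J_n=(2^{-n}T,2^{1-n}T]$, and let $w_{n,0},w_{n,1},\dots$ be the Rademacher functions on $J_n$. For finite $S\subset\{0,1,2,\dots\}$, put
\[
w_{n,S}=\chi_{J_n}\prod_{k\in S}w_{n,k},\qquad\eta_{n,S}=|J_n|^{-1/2}\Psi(w_{n,S}).
\]
The $\eta_{n,S}$ are the fields of an orthonormal family, so they are pairwise anticommuting symmetries. For $k\ge1$ and finite $S\subset\{1,2,\dots\}$, define
\[
\zeta_{n,k}=\mathrm i\,\eta_{n+1,\{0,2k-1\}}\,\eta_{n+1,\{0,2k\}}\in\Cl_{2^{-n}T},\qquad\zeta_{n,S}=\prod_{k\in S}\zeta_{n,k}.
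\]
The $\zeta_{n,k}$ are commuting symmetries, and their nonempty products have trace zero. They are therefore independent uniform signs. They also commute with every $\eta_{n',S}$ such that $0\notin S$. Consequently the elements $\zeta_{n,S}\eta_{n,S}$ with $0\notin S$ are pairwise anticommuting symmetries, and $\zeta_{n,S}\eta_{n,S}\in\Lambda_{2|S|+1}$. By \eqref{sym},
\[
\theta=\sum_{n\ge1}\sum_{S\subset\{1,2,\dots\}}2^{-n/2}\alpha_S\,\zeta_{n,S}\,\eta_{n,S}
\]
is an odd symmetry of the required degree. Since $\zeta_{n,S}$ belongs to the past of $J_n$ and $|J_n|=2^{-n}T$, its integrand is given by
\[
\sqrt T\,z(t)=\sum_S\alpha_S\prod_{k\in S}\big(w_{n,k}(t)\zeta_{n,k}\big),\qquad t\in J_n .
\]
For fixed $t$, the elements $w_{n,k}(t)\zeta_{n,k}$, $k\ge1$, are again independent uniform signs. Hence $\sqrt T\,z(t)$ has the distribution of $f$.
\end{proof}

\begin{proof}[\textbf{The proof of Theorem \ref{lower}}]
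In each case we take $a=\frac12(1+\theta)$ for a symmetry $\theta$. Then $a$ is a projection, $p(t)=E_ta$, and $2q$ is the integrand of $\theta$.

\textbf{Step 1.} Every probability measure on $\mathbb R$ is the distribution of a function of $(\varepsilon_k)_{k\ge1}$. So (2) follows from Lemma \ref{constr}.

\textbf{Step 2.} We prove (1). Let $1\le n\le N$. Keeping only the terms in which $n$ distinct indices occur twice each, we obtain
\[
\mathbb E(\varepsilon_1+\dots+\varepsilon_N)^{2n}\ge\binom Nn\frac{(2n)!}{2^n}\ge\Big(\frac{2nN}{\mathrm e^2}\Big)^n .
\]
With $n=\lfloor r/2\rfloor$, this gives
\begin{equation}\label{rad}
\big\|N^{-1/2}(\varepsilon_1+\dots+\varepsilon_N)\big\|_r\ge\tfrac14\sqrt r,\qquad2\le r\le N .
\end{equation}
Choose integers $2\le N_1<N_2<\cdots$ such that $\omega(r)^{1/\nu}\le2^{-j-1}$ for $r\ge N_j$. Take disjoint sets $B_j$ of $N_j$ indices, and put
\[
f_1=\sum_{j\ge1}2^{-j/2}N_j^{-1/2}\sum_{k\in B_j}\varepsilon_k .
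\]
Then $\|f_1\|_2=1$. For $N_{j-1}\le r\le N_j$, conditioning on the signs in $B_j$ and using \eqref{rad} gives
\[
\|f_1\|_r\ge\tfrac14\,2^{-j/2}\sqrt r\ge\tfrac14\,2^{j/2}\,\omega(r)^{1/\nu}\sqrt r .
\]
Let $f$ be the product of $\nu$ copies of $f_1$ in disjoint sets of signs. Lemma \ref{constr} gives $\theta\in\Lambda_{2\nu+1}$ with $2\sqrt T\,\|q(t)\|_r=\|f_1\|_r^\nu$ for a.e.\ $t$ and all $r$. Since $2\nu+1\le d$, the limit in (1) follows. The choice $d=3$, $\omega(r)=r^{-1/2}$ gives the last assertion of (1).

\textbf{Step 3.} We prove (3). Take real orthonormal vectors $e'_k$ supported in $[0,T/2]$, and put
\begin{equation}\label{zeta}
\zeta_k=\mathrm i\,\Psi(e'_{2k-1})\Psi(e'_{2k}),\qquad k\ge1 .
\end{equation}
These are independent uniform signs, and they commute with all fields supported in $[T/2,T]$. The projections $\pi_k=2^{-k}(1+\zeta_k)\prod_{j<k}(1-\zeta_j)$ are nonzero and pairwise orthogonal, and their sum is $1$. Let $I_1,I_2,\dots$ enumerate the subintervals of $(T/2,T]$ with distinct rational endpoints. The strongly convergent sum
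\[
\theta=\sum_k\pi_k\psi_{I_k}
\]
is a symmetry. Given $T/2\le s<t\le T$, choose $I_k\subseteq(s,t]$. By Proposition \ref{ident}(2),
\[
(P(t)-P(s))\pi_k=\tfrac12(E_t-E_s)(\theta\pi_k)=\tfrac12\pi_k\psi_{I_k}.
\]
The $L^2$-norm of this element is $\frac12\|\pi_k\|_2$, which proves (3).
\end{proof}

\begin{rem}
There are two simple variants of these examples.

(i) The terminal value can be even. Construct $\theta$ on $[T/2,T]$ and replace it by the symmetry $\mathrm i\psi_{(0,T/2]}\theta\in\Lambda_{2\nu+2}$. The $L^r$-norms of the integrand are unchanged. So even observables of degree four already fail to have a transposition solution.

(ii) The singularity can come from a coefficient alone. Construct $\theta=\int z\,dW$ on $[0,T/2]$, and take $a=1$, $g=h=0$, $b=\chi_{(T/2,T]}\theta$. Then $p(T/2)=\cosh T+\theta\sinh T$, so $q=z\sinh T$ on $[0,T/2]$.
\end{rem}

\begin{proof}[\textbf{The proof of Theorem \ref{generic}}]
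Here $D$ and $F$ are arbitrary. Let $G$ be the set of $a\in\mathcal O_3$ for which the equation with these $D,F$, with $\mathbb H=0$ and with terminal value $L_a$ has a transposition solution. By linearity, the set in the theorem is empty or a translate of $G$. We show that $G$ is meagre.

\textbf{Step 1.} We introduce a seminorm that is finite on $G$. Let $I=(s,t]$, and let $\xi\in L^2(\Cl_s)$ be a unit vector. Solve \eqref{FQ} from $t_0=s$ with
\[
\xi_1=0,\quad u_1=0,\quad v_1=|I|^{-1/2}\chi_I\xi,\qquad\xi_2=\xi,\quad u_2=v_2=0,
\]
and put $\ell_{I,\xi}(a)=\langle x_1(T),ax_2(T)\rangle$. By \eqref{fwd}, $\sup_\tau\|x_i(\tau)\|_2\le\CC$. Define
\[
\mathcal N(a)=\sup\Big(\sum_j|\ell_{I_j,\xi_j}(a)|^2\Big)^{1/2}\in[0,\infty],
\]
where the supremum is over finite families of such pairs with disjoint intervals $I_j$. This is a lower semicontinuous extended seminorm on $\mathcal O_3$. If $a\in G$, then \eqref{dual} gives
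\[
|\ell_{I,\xi}(a)|^2=\Big|\int_I\langle v_1,(PF+Q\Upsilon)x_2\rangle d\tau\Big|^2\le\CC\int_I\|PF+Q\Upsilon\|_{\LL}^2d\tau .
\]
Therefore $\mathcal N(a)<\infty$.

\textbf{Step 2.} We show that $\mathcal N$ is unbounded on the unit ball. Fix $n\ge1$ and $0<\delta<T/2$. Divide $(T-\delta,T]$ into $2^n$ intervals $I_\varepsilon$, indexed by $\varepsilon\in\{\pm1\}^n$. With $\zeta_k$ as in \eqref{zeta}, put
\[
\eta_k=2^{-n/2}\sum_\varepsilon\varepsilon_k\psi_{I_\varepsilon},\qquad
a_\delta=n^{-1/2}\sum_{k=1}^n\zeta_k\eta_k,\qquad
\xi_\varepsilon=2^{-n/2}\prod_{k=1}^n(1+\varepsilon_k\zeta_k).
\]
The $\eta_k$ are the fields of an orthonormal family. By \eqref{sym}, $a_\delta$ is a symmetry in $\mathcal O_3$. Each $\xi_\varepsilon$ is an even unit vector of $L^2(\Cl_{T/2})$, and $\zeta_k\xi_\varepsilon=\varepsilon_k\xi_\varepsilon$. Hence
\[
\langle\xi_\varepsilon\psi_{I_\varepsilon},a_\delta\xi_\varepsilon\rangle
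=n^{-1/2}\sum_{k=1}^n\varepsilon_k\langle\xi_\varepsilon\psi_{I_\varepsilon},\xi_\varepsilon\eta_k\rangle=2^{-n/2}\sqrt n .
\]
For the test processes associated with $(I_\varepsilon,\xi_\varepsilon)$, the equation \eqref{FQ} and the It\^o isometry give
\[
\|x_1(T)-\xi_\varepsilon\psi_{I_\varepsilon}\|_2+\|x_2(T)-\xi_\varepsilon\|_2
\le\CC\int_{T-\delta}^T\|D\|_{\LL}d\tau+\CC\Big(\int_{T-\delta}^T\|F\|_{\LL}^2d\tau\Big)^{1/2}.
\]
The right side tends to $0$ with $\delta$. Keeping $n$ fixed, we conclude that
\[
\lim_{\delta\to0}\sum_\varepsilon|\ell_{I_\varepsilon,\xi_\varepsilon}(a_\delta)|^2=n .
\]
So the supremum of $\mathcal N$ over the unit ball is at least $\sqrt n$, for every $n$.

\textbf{Step 3.} Each set $\{\mathcal N\le k\}$, $k\ge1$, is closed, convex and symmetric. If it had an interior point, it would contain a ball about $0$, contrary to Step 2. By Step 1, $G$ is contained in the union of these nowhere dense sets. Hence $G$ is meagre.
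\end{proof}

\end{document}
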